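# Arity, Not Dimension: Auxiliary Samples for Cheaper Guaranteed Posterior Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval trace semantics of Beutner, Ong and Zaiser bounds the posterior of a probabilistic program by running it on boxes of samples. We show that a program can be made cheaper for this semantics by letting it draw *more* samples. If the weight varies with $d$ samples, bounds of width $\epsilon$ need $\Omega(\epsilon^{-d})$ boxes, however these are chosen. Under hard conditioning and mild assumptions, $\tilde O(\epsilon^{-(k-1)})$ boxes suffice, where $k$ is the largest number of samples in a single conditional. This exponent depends neither on the total number of samples nor on how the conditionals overlap. It is achieved by a simple bisection rule and persists for recursive programs with light tails. Consequently, replacing each score by a rejection test removes the dimension from the exponent. For recursion-free programs with smooth positive scores, we determine the best exponent that auxiliary samples can achieve: it is $\max(k-1,1)$.

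## 1 Introduction

A probabilistic program describes a Bayesian model by drawing samples and weighting each run with the likelihood of the data. Beutner, Ong and Zaiser [3] compute *guaranteed* bounds on its posterior by replacing the samples with intervals, so that one run accounts for a whole box of traces. They prove the method sound and complete. They also observe that it scales exponentially with the number of samples, and ask whether other ways of splitting traces would help [3, §7.5].

This suggests that a program should draw as few samples as possible. The following model shows otherwise.

**Example 1.1 (Tournament).** Each of $d\ge2$ players has an unknown skill. Every pair plays once, and the player with the smaller index wins. How likely is it that the first player's skill is at least $1/2$?

```
let s_1 = sample in ... let s_d = sample in
for all i < j: score(sigm(s_i − s_j));
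s_1
```

Here sigm is the logistic function. A second version replaces each score by a rejection test:

```
if sample ≤ sigm(s_i − s_j) then score(1) else score(0)
```

Both versions have the same denotation. The first draws $d$ samples and the second $d+\binom d2$. Yet, up to logarithmic factors, bounds of width $\epsilon$ take $\epsilon^{-d}$ interval traces for the first and only $\epsilon^{-2}$ for the second.

### 1.1 The Cost of Guaranteed Bounds

Scoring and rejection are interchangeable in the concrete semantics, but their costs in the interval semantics differ. We therefore ask: *how far can auxiliary samples reduce the number of interval traces, and what determines the cost that remains?*

Call $\kappa$ the *exponent* of a program if its cost is $\epsilon^{-\kappa}$ up to logarithmic factors. Consider a recursion-free program in which a conditional or the result involves at most $k$ samples, a score involves at most $r$, and the scores of a run involve $d$ in total. We obtain the following exponents.

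| Program | Exponent | Tournament | Theorems |
|---|---|---|---|
| As written | $\max(k-1,d)$ | $d$ | 5.1, 5.2 |
| Each score replaced by rejection | $\max(k-1,r)$ | $2$ | 5.3 |
| Best use of auxiliary samples | $\max(k-1,1)$ | $1$ | 6.1, 6.2 |

Each entry is an upper bound under the hypotheses of its theorem. Matching lower bounds hold under explicit non-degeneracy conditions, which the tournament satisfies.

### 1.2 Contributions

We give a rule for choosing which side of an interval trace to bisect (Section 3). It uses interval evaluation only. Our main result, the *arity theorem*, shows that this rule achieves exponent $k-1$ under hard conditioning (Section 4). The conditionals may be nonlinear, singular or mutually tangent, and may share samples in any pattern. The proof compresses the boxes that the rule produces, in the spirit of the satisfiability coding lemma [11].

For soft conditioning, we show that no splitting technique removes the dimension from the exponent, whereas splitting combined with a syntactic transformation does (Section 5). We then find the optimal exponent over all extensions of a program by auxiliary samples (Section 6).

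Finally, we treat the recursive pedestrian model of [3]. It needs superpolynomially many interval traces as written, and at most $\epsilon^{-2-o(1)}$ after a short rewriting (Section 7).

### 1.3 Scope and Limitations

Our results are asymptotic in $\epsilon$ for a fixed program, and we report no experiments. The size of the program still enters the constants and the degree of the logarithmic factors, and the latter dependence is unavoidable (Proposition 7.1). The lower bounds concern interval traces. They do not cover the polytope computations that the tool GuBPI uses for linear programs [3, §6.4].

## 2 Background

### 2.1 SPCF and Trace Semantics

We use the language SPCF of [3]. It is call-by-value PCF with real constants, primitive functions $\mathbb R^n\to\mathbb R$, and three further constructs:

- $\mathsf{sample}$ draws uniformly from $[0,1]$;
- $\mathsf{score}(M)$ multiplies the weight by $M\ge0$ and returns $M$;
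- $\mathsf{if}(M,N,N')$ continues with $N$ if $M\le0$ and with $N'$ otherwise.

A *trace* $s\in\bigcup_n[0,1]^n$ lists the samples of a run. Traces of each length carry Lebesgue measure. If $P$ terminates using exactly $s$, it has a weight $\mathsf{wt}_P(s)$ and a real result $\mathsf{val}_P(s)$. Other traces have weight $0$.

Throughout, programs terminate almost surely and a query interval $I=[a,b]$, possibly unbounded, is fixed. With $[\cdot]$ denoting Iverson brackets, put
$$f_P(s):=\mathsf{wt}_P(s)\,[\mathsf{val}_P(s)\in I],\qquad [\![P]\!](I):=\int f_P(s)\,ds .$$
Bounds for the queries $I$ and $\mathbb R$ together bound the normalised posterior.

### 2.2 Interval Traces

An *interval trace* $t$ is a finite sequence of closed subintervals of $[0,1]$, which we identify with their product. When $P$ is run on $t$, each primitive returns the closed convex hull of the image of its argument intervals. A conditional gets stuck unless its guard lies in $(-\infty,0]$ or in $(0,\infty)$. A score gets stuck unless its argument lies in $[0,\infty)$.

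A run that terminates using exactly $t$ yields intervals $\mathsf{wt}^{\mathbb I}_P(t)$ and $\mathsf{val}^{\mathbb I}_P(t)$. These contain the weight and result of every $s\in t$ [3, Lemma 3.1]. For other $t$ they are taken to be $[0,\infty]$ and $\mathbb R$.

A set $\mathcal T$ of interval traces is *compatible* if any two members have, at some common position, intervals $[a_1,b_1]$ and $[a_2,b_2]$ with $b_1\le a_2$. It is *exhaustive* if almost every infinite sequence of samples has a prefix in some member. Let
$$c_t:=\min\mathsf{wt}^{\mathbb I}_P(t)\cdot[\mathsf{val}^{\mathbb I}_P(t)\subseteq I],\qquad \mathsf{lowerBd}^{\mathcal T}_P:=\sum_{t\in\mathcal T}c_t\operatorname{vol}(t).$$
For compatible $\mathcal T$, the step function $g_{\mathcal T}:=\sum_t c_t\mathbf 1_t$ satisfies
$$g_{\mathcal T}\le f_P\ \text{ almost everywhere},\qquad \int g_{\mathcal T}=\mathsf{lowerBd}^{\mathcal T}_P.\tag{1}$$

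If all weights of $P$ are at most $W$, let
$$\mathsf{upperBd}^{\mathcal T}_P:=\sum_{t\in\mathcal T}\operatorname{vol}(t)\min\big(W,\sup\mathsf{wt}^{\mathbb I}_P(t)\big)\,[\mathsf{val}^{\mathbb I}_P(t)\cap I\ne\emptyset].$$
This is the upper bound of [3], capped at $W$ so that stuck traces contribute a finite amount. The capped factor still dominates the weight, so for exhaustive $\mathcal T$ the sum is at least $[\![P]\!](I)$, as in [3, Theorem 4.2].

### 2.3 Cost

The *gap* of $\mathcal T$ is the difference of its two bounds. The **cost** $N_P(\epsilon)$ is the least size of a compatible and exhaustive set with gap at most $\epsilon$.

We prove our lower bounds for a smaller quantity: $N_P^-(\epsilon)$ is the least size of a compatible set with $\mathsf{lowerBd}^{\mathcal T}_P\ge[\![P]\!](I)-\epsilon$. They are therefore independent of how upper bounds treat stuck traces.

Implicit constants may depend on $P$ and $I$. The notation $\tilde O$ hides polynomials in $\log(1/\epsilon)$ or, within proofs, in the depth parameters $L$ and $J$.

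## 3 Bisecting Interval Traces

### 3.1 Tests and Locality

Symbolic execution [3, §6.1] replaces the $i$th sample by a variable $\alpha_i$. Guards, scores and results then become *symbolic values*, that is, terms built from variables, constants and primitives. We evaluate all variable-free subterms, which changes no interval computation. A run on an interval trace $t$ follows symbolic execution, computing the interval evaluation $V^{\mathbb I}(t)$ of each value $V$.

The **tests** of a run are its guards in order, followed by $a-V$ and $V-b$, where $V$ is the result. The test for an infinite endpoint is omitted. A test $G$ is **decided** on a box $B$ if $G^{\mathbb I}(B)$ lies in $(-\infty,0]$ or in $(0,\infty)$. It is then decided in the same way on every sub-box.

A program is **hard** if all its scores are variable-free. For $k\ge1$, a set of symbolic values of a program is **$k$-local** if it satisfies two assumptions.

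*Assumption 1: few samples per value.* Each value contains at most $k$ variables, each at most once, and the values have bounded size. Single use of variables is also required by the completeness theorem of [3]. Bounded size is automatic without recursion.

*Assumption 2: tame primitives.* The primitives in these values are definable in an o-minimal expansion of the real field, which we fix throughout. One such structure contains all semialgebraic functions, $\exp$, $\log$, and the Gaussian distribution and quantile functions [15]. Continuity is not required.

We use three standard facts [7, Chapters 1, 3 and 4].

- **(O1)** Sets given by first-order formulas over definable sets are definable.
- **(O2)** The members of a definable family of sets have a uniformly bounded number of connected components.
- **(O3)** The boundary of a definable subset of $\mathbb R^j$ is a null set. So is the closure of the set of discontinuities of a definable function on $\mathbb R^j$.

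A program contains finitely many primitives. Hence a $k$-local set consists of instances of finitely many *templates* $G(y_1,\dots,y_j;\theta)$, where $j\le k$ and $\theta$ is a vector of real parameters.

### 3.2 The Bisection Tree

Let $P$ be hard. To *advance* an interval trace of positive volume, run $P$ on it and append $[0,1]$ whenever another sample is needed. Stop at the first undecided test, in which case the resulting trace is **open**, or after the last test, in which case it is **closed**. One of these must happen, since otherwise a set of runs of positive probability would fail to terminate.

The root of the *bisection tree* is obtained by advancing the empty trace. Closed nodes are leaves. At an open node, we choose a variable of the undecided test, bisect its interval, and advance both halves. Thus a node of depth $L$ is a product of dyadic intervals and has volume $2^{-L}$.

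Let $\mathcal T_L$ be the set of leaves of the tree cut off at depth $L$. It is exhaustive. It is also compatible, because two leaves are separated by the bisection at their last common ancestor.

### 3.3 The Nearest-Translate Rule

It remains to choose the variable. Let $G$ be the undecided test, and let $B\subseteq[0,1]^j$ be the box formed by the intervals of its variables, with side lengths $h_1,\dots,h_j$. For $v\in\mathbb Z^j$ put
$$B^v:=B+(v_1h_1,\dots,v_jh_j).$$
Call a box *free* if $G$ is decided on it or it is not contained in $[0,1]^j$.

> **Rule.** Find $v$ of least $\ell^1$-norm such that $B^v$ is free. Bisect any side $i$ with $v_i\ne0$.

The search is short, however elongated the box may be.

**Lemma 3.1.** *If the tests of $P$ are $k$-local, there is an integer $R$ such that the rule always finds a $v$ with $\|v\|_1\le R$.*

The proof is in Appendix A. Each bisection therefore needs only a bounded number of extra test evaluations. More importantly, a bisection in direction $i$ almost determines the position of the box in that direction.

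**Lemma 3.2 (Few bisections per column).** *If the tests of $P$ are $k$-local, there is a constant $C\ge1$ with the following property. Fix a test, one of its variables $y_i$, a width $h_i$, and intervals for its other variables. Then at most $C$ dyadic intervals of width $h_i$ for $y_i$ give an undecided box that the rule may bisect in direction $i$.*

*Proof.* Let $B(x)$ be the box whose $i$th side is $[x,x+h_i]$ and whose other sides are the fixed ones. For $\|v\|_1\le R$, put
$$F_v:=\{x\in\mathbb R: B(x)^v\text{ is free}\}.$$
Interval evaluation of a template consists of finitely many images and closed convex hulls. By (O1), the sets $F_v$ therefore belong to finitely many definable families, parametrised by $\theta$, $h_i$ and the fixed endpoints. By (O2), each has at most $C_1$ boundary points, for some constant $C_1\ge1$.

Suppose the rule bisects $B(x)$ in direction $i$ using $v$, and let $\sigma=\pm1$ be the sign of $v_i$. Then $x\in F_v$. The box $B(x-\sigma h_i)^v$ is a translate of $B(x)$ by a vector of smaller norm, so $x-\sigma h_i\notin F_v$. Hence $x$ is within $h_i$ of a boundary point of $F_v$. Since $x$ is a multiple of $h_i$, we may take $C=3C_1(2R+1)^k$. ∎

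## 4 The Cost of Hard Conditioning

### 4.1 Counting Open Nodes

A node of depth $L$ is described by $L$ binary choices. We show that about $L/k$ of them are redundant.

**Theorem 4.1 (Coding of open nodes).** *Let $P$ be hard with $k$-local tests. The number of open nodes of depth $L$ whose undecided test is among the first $m$ tests of their run is at most*
$$(4C)^m\binom{L+2km}{2km}\,2^{L(1-1/k)}.$$

*Proof.* Let $t$ be such a node and let $G_1,\dots,G_{m'}$ be the tests it reaches, where $m'\le m$. Decided tests stay decided. So the bisections leading to $t$ were made first for $G_1$, then for $G_2$, and so on.

Let $e_{j,i}$ count the bisections of $\alpha_i$ made for $G_j$. This table has at most $km$ entries, one for each variable of each test. The *level* of $\alpha_i$ is $\ell_i:=\sum_je_{j,i}$, and $\sum_i\ell_i=L$.

**Step 1: choosing pivots.** Initially, all variables of positive level are *available*. While some variable is available, do the following:

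- choose an available variable of largest level, breaking ties by index, and call it a *pivot*;
- associate with it the test for which it was last bisected;
- make all variables of that test unavailable.

The pivots, their order and their tests depend only on $G_1,\dots,G_{m'}$ and the table. They have two properties.

(a) A pivot does not occur in the test of an earlier pivot. In particular, the associated tests are distinct and there are at most $m$ pivots.

(b) The levels of the pivots sum to at least $L/k$. Indeed, each round removes at most $k$ available variables, none of larger level than the pivot.

**Step 2: recording data.** We record three items.

1. The outcomes of $G_1,\dots,G_{m'-1}$. These determine $G_1,\dots,G_{m'}$, and there are fewer than $2^m$ possibilities.
2. The numbers $e'_{j,i}$ and $e_{j,i}-e'_{j,i}$, defined as follows. If $G_j$ is the test of a pivot, then $e'_{j,i}$ counts the bisections of $\alpha_i$ made for $G_j$ before the last bisection of that pivot. Otherwise $e'_{j,i}=0$. These are at most $2km$ nonnegative integers with sum $L$, so there are at most $\binom{L+2km}{2km}$ possibilities.
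3. The intervals of the variables that are not pivots. A variable of level $\ell_i$ has $2^{\ell_i}$ possible intervals, so by (b) there are at most $2^{L(1-1/k)}$ possibilities.

**Step 3: recovering the pivots.** Take the pivots in the order in which they were chosen. Consider one with test $G_j$, at the moment just before its last bisection. At that moment, each variable $\alpha_i$ of $G_j$ had been bisected
$$e'_{j,i}+\sum_{j'<j}e_{j',i}$$
times, and this number is known.

By (a), the other variables of $G_j$ are non-pivots or earlier pivots. Their final intervals are known, and so are their dyadic ancestors at that moment. Lemma 3.2 now leaves at most $C$ choices for the pivot's interval before the bisection, and hence $2C$ after it.

Thus the recorded data are shared by at most $(2C)^m$ nodes. Multiplying the counts gives the claim. ∎

### 4.2 The Arity Theorem

Let $\tau(m)$ be the probability, ignoring weights, that a run makes more than $m$ tests.

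**Theorem 4.2 (Arity theorem).** *Let $P$ be hard, with bounded weights and $k$-local tests. The sets $\mathcal T_L$ achieve the following bounds.*

1. *If $\tau(m)=0$, then $N_P(\epsilon)=O\big(\epsilon^{-(k-1)}\log^{2k^2m+1}(1/\epsilon)\big)$. Every recursion-free program has such an $m$.*
2. *If $\tau(m)=e^{-\omega(m)}$, then $N_P(\epsilon)\le\epsilon^{-(k-1)-o(1)}$.*
3. *If $\tau(m)=e^{-\Omega(m)}$, then $N_P(\epsilon)\le\epsilon^{-O(1)}$.*

*Proof.* Let $n_L$ be the number of open nodes of depth $L$. On a closed node, the weight interval is a point and the result interval is either inside $I$ or disjoint from it. Such a node contributes equally to both bounds. Hence
$$\operatorname{gap}(\mathcal T_L)\le W2^{-L}n_L,\qquad|\mathcal T_L|=1+\sum_{j<L}n_j.$$
The nodes of depth $L$ that reach more than $m$ tests have total volume at most $\tau(m)$. By Theorem 4.1, for every $m$,
$$n_L\le(4C)^m\binom{L+2km}{2km}2^{L(1-1/k)}+2^L\tau(m).\tag{2}$$

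For the first claim, put $c=2km$. Then (2) gives
$$2^{-L}n_L=O\big((L+1)^c\,2^{-L/k}\big),\qquad|\mathcal T_L|=O\big((L+1)^{c+1}\,2^{(k-1)L/k}\big).\tag{3}$$
Choose the least $L$ for which $2^{L/k}$ exceeds a sufficiently large constant multiple of $\epsilon^{-1}\log^c(1/\epsilon)$.

For the other claims, fix $\gamma>0$ and take $m=\lceil\eta L\rceil$. Since $\binom pq\le(ep/q)^q$, we can choose $\eta>0$ so small that
$$(4C)^m\binom{L+2km}{2km}\le2^{\gamma L}\quad\text{for all large }L.$$
In the second case, $2^L\tau(m)\to0$. As $\gamma$ is arbitrary, $n_L\le2^{L(1-1/k+o(1))}$, and a depth $L=(k+o(1))\log_2(1/\epsilon)$ gives the claim. In the third case, take $\gamma=1/(2k)$. The gap is then $2^{-\Omega(L)}$, while $|\mathcal T_L|\le2^L$. ∎

The exponent $k-1$ is optimal by Theorem 6.2 below.

## 5 The Cost of Soft Conditioning

### 5.1 Programs as Written

With soft scores, every sample that influences the weight counts, however the weight factorises.

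**Theorem 5.1.** *Let $K$ be a box of positive volume consisting of terminating traces with result in $I$. Suppose that on $K$ the weight is positive and $C^1$, and that $d\ge1$ of its partial derivatives vanish nowhere. Then $N^-_P(\epsilon)=\Omega(\epsilon^{-d})$.*

*Proof.* Let $\mathcal T$ be a compatible set of size $N$ whose lower bound is within $\epsilon$ of $[\![P]\!](I)$. By (1),
$$\int_K(\mathsf{wt}_P-g_{\mathcal T})\le\epsilon.$$
Let $B_1,B_2,\dots$ be those intersections of $K$ with members of $\mathcal T$ that have positive volume. Elsewhere on $K$, $g_{\mathcal T}=0$ almost everywhere. The weight is bounded away from zero on $K$, so $\sum_j\operatorname{vol}B_j\ge\frac12\operatorname{vol}K$ for small $\epsilon$.

Let $c>0$ be a lower bound on the absolute values of the $d$ derivatives. All sides of $B_j$ have length at most $1$, so one of the $d$ corresponding sides has length $h\ge(\operatorname{vol}B_j)^{1/d}$. Along this side the weight is monotone with slope at least $c$ in absolute value. Also $g_{\mathcal T}\le\min_{B_j}\mathsf{wt}_P$ almost everywhere on $B_j$. Hence $B_j$ contributes at least $\frac12ch\operatorname{vol}B_j$ to the integral. By convexity,
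$$\epsilon\ge\frac c2\sum_j(\operatorname{vol}B_j)^{1+1/d}\ge\frac c2\,N^{-1/d}\Big(\frac{\operatorname{vol}K}2\Big)^{1+1/d}.\qquad∎$$

Refining the bisection tree gives a corresponding upper bound, proved in Appendix B.

**Theorem 5.2.** *Let $P$ be recursion-free with $k$-local tests. Suppose that its scores are built from locally Lipschitz primitives, that no score contains a variable twice, and that the scores on each path contain at most $d$ variables in total. Then $N_P(\epsilon)=\tilde O(\epsilon^{-\max(k-1,d)})$.*

### 5.2 Hardening

Suppose all scores of $P$ take values in $[0,A]$, where $A>0$. The **hardening** $P^{\mathsf h}$ replaces each $\mathsf{score}(M)$ by
$$\mathsf{let}\ v=M\ \mathsf{in}\ \big(\mathsf{if}(A\times\mathsf{sample}-v,\ \mathsf{score}(A),\ \mathsf{score}(0));\ v\big).$$

**Theorem 5.3.** *The programs $P$ and $P^{\mathsf h}$ have the same denotation. Suppose that $P$ has $k$-local tests and $r$-local scores, and put $\kappa=\max(k-1,r)$.*

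1. *If $P$ is recursion-free, then $N_{P^{\mathsf h}}(\epsilon)=\tilde O(\epsilon^{-\kappa})$.*
2. *If $A\le1$ and a run executes more than $m$ conditionals and scores with probability $e^{-\omega(m)}$, then $N_{P^{\mathsf h}}(\epsilon)\le\epsilon^{-\kappa-o(1)}$.*

*Proof.* The new samples affect only the weight, and $\int_0^1A\,[Au\le v]\,du=v$ for $v\in[0,A]$. Integrating them out on each path of $P$ shows that the denotations agree.

The program $P^{\mathsf h}$ is hard, and its weights are bounded in both cases. Its new tests have the form $A\alpha-V$, where $V$ is a score of $P$ and $\alpha$ is fresh. Its tests are therefore $(\kappa+1)$-local, and Theorem 4.2 applies. ∎

The gain has a simple explanation. A soft score must be resolved accurately everywhere. A rejection test must be resolved accurately only where its auxiliary sample is close to the score, and it is rare for several auxiliary samples to be that close at once.

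## 6 Optimal Use of Auxiliary Samples

Minimising the cost over all programs with a given denotation is uninformative, since one of them has the posterior's quantile function as a primitive. We instead keep the samples of the model and allow arbitrary further ones.

Call $P$ *flat of dimension $n$* if it is recursion-free and every path draws exactly $n$ samples. Any recursion-free program becomes flat after unfolding it and adding unused samples.

An **extension** of a flat $P$ is a program $Q$, possibly recursive, whose terminating traces have the form $xu$ with $x\in[0,1]^n$. For almost all $x$, we require that each such trace returns $\mathsf{val}_P(x)$ and that
$$\int\mathsf{wt}_Q(xu)\,du=\mathsf{wt}_P(x).$$
Both $P$ and $P^{\mathsf h}$ are extensions of $P$.

### 6.1 Smooth Scores

For smooth positive scores, even the arity of the scores can be removed. We score with a randomised telescoping sum [12] of mixed differences [9, 14], started at a level fine enough to keep it nonnegative.

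**Theorem 6.1.** *Let $P$ be flat of dimension $n$ with $k$-local tests. Suppose that on each path the product of the scores, as a function on $[0,1]^n$, is either identically zero or positive and $C^n$. Then $P$ has a hard extension $Q$ with bounded weights and*
$$N_Q(\epsilon)=\tilde O\big(\epsilon^{-\max(k-1,1)}\big).$$

*Proof.* **Step 1: an unbiased weight.** Let $w$ be the product of the scores on a path. For $x\in(0,1]$, let $x^{(j)}$ be the largest multiple of $2^{-j}$ strictly below $x$, and put $0^{(j)}=0$. Fix an integer $\beta\ge0$, to be chosen below. For $\ell\in\mathbb N^n$, write $|\ell|=\sum_i\ell_i$ and define
$$w_\ell(x):=w\big(x_1^{(\beta+\ell_1)},\dots,x_n^{(\beta+\ell_n)}\big),\qquad\Delta_\ell:=\sum_{\sigma\in\{0,1\}^n,\ \sigma\le\ell}(-1)^{|\sigma|}w_{\ell-\sigma}.$$

For $\ell\ne0$, the value $\Delta_\ell(x)$ is the integral of a mixed derivative of $w$ over a box. The derivative is taken once in each coordinate with $\ell_i>0$, and the corresponding sides have length at most $2^{-\beta-\ell_i}$. If $\Lambda$ bounds these derivatives, then
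$$|\Delta_\ell|\le\Lambda2^{-\beta-|\ell|}.$$
The sum of $\Delta_\ell$ over $\ell\in\{0,\dots,j\}^n$ telescopes to $w_{(j,\dots,j)}$. Hence $\sum_\ell\Delta_\ell=w$, with absolute convergence.

Put $p_\ell:=2^{-|\ell|-n}$, a probability distribution on $\mathbb N^n$, and
$$\hat w_\ell:=w_0+[\ell\ne0]\,\Delta_\ell/p_\ell.$$
Then $\sum_\ell p_\ell\hat w_\ell=w$. Choose $\beta$ so that $\Lambda2^{n-\beta}\le\min w$ on each of the finitely many paths with $w>0$. Then $0\le\hat w_\ell\le2\max w$.

**Step 2: the program.** The program $Q$ does the following.

1. It draws $x\in[0,1]^n$.
2. For each $i$, it flips fair coins until the first head and lets $\ell_i$ be the number of tails. Thus $\ell$ has distribution $p$.
3. It finds the grid points occurring in $\hat w_\ell(x)$ by binary search, comparing $x_i$ with multiples of $2^{-\beta-\ell_i}$.
4. It follows the conditionals of $P$ on $x$, scores once with the $\hat w_\ell(x)$ of the path taken, and returns the result of $P$.

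The grid points are variable-free symbolic values, so $Q$ is hard. By Step 1 it is an extension with bounded weights.

**Step 3: the interval traces.** Let $\mathcal T_L$ come from the bisection tree of $P$ with each $\mathsf{score}(M)$ replaced by $M$. Pad its members to length $n$ with copies of $[0,1]$. Fix $J$. For each $\ell$ with $|\ell|\le J$, take all boxes of positive volume of the form
$$(B\cap D)\times U_\ell.$$
Here $B\in\mathcal T_{k(J-|\ell|)}$, $D$ is a dyadic cell with sides $2^{-\beta-\ell_i}$, and $U_\ell$ is the product of halves of $[0,1]$ that describes the coin flips producing $\ell$.

Add a box $[0,1]^n\times U$ for each coin sequence $U$ that has fewer than $n$ heads and ends in its $(J+1)$st tail. There are $O(J^n)$ of these, each of volume at most $2^{-J}$. The coin sequences used are the leaves of a finite binary tree, so the whole set is compatible and exhaustive. By (3), its size is
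$$O(J^n)+\sum_{|\ell|\le J}2^{\beta n+|\ell|}\,\tilde O\big(2^{(k-1)(J-|\ell|)}\big)=\tilde O\big(2^{\max(k-1,1)J}\big).$$

A comparison with the left endpoint of an interval is undecided. In each box that comes from a closed $B$, we therefore raise all left endpoints slightly. We cover the removed part by at most $2n+J$ compatible boxes, whose total volume can be made arbitrarily small. On the shrunken boxes all tests of $Q$ are decided, so they contribute nothing to the gap. By (3), the remaining boxes have total volume
$$\tilde O(2^{-J})+\sum_{|\ell|\le J}p_\ell\,\tilde O\big(2^{-(J-|\ell|)}\big)=\tilde O(2^{-J}).$$
A choice of $J=\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$ completes the proof. ∎

### 6.2 Lower Bounds for All Extensions

A function $f$ on $[0,1]^n$ has a **jump of arity $k$** if, near some interior point $z$, there are a $C^1$ function $\varphi$ and continuous functions $f_+,f_-$ such that:

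- $\varphi(z)=0$, and $k$ partial derivatives of $\varphi$ are nonzero at $z$;
- $f=f_+$ where $\varphi>0$, and $f=f_-$ where $\varphi<0$;
- $f_+(z)\ne f_-(z)$.

Informally, some test really depends on $k$ samples and its outcome matters.

**Theorem 6.2.** *Let $P$ be flat and let $Q$ be any extension of $P$.*

1. *If $f_P$ is $C^1$ and non-constant on some open ball, then $N_Q^-(\epsilon)=\Omega(\epsilon^{-1})$.*
2. *If $f_P$ has a jump of arity $k\ge2$, then $N_Q^-(\epsilon)=\Omega(\epsilon^{-(k-1)})$.*

*The constants do not depend on $Q$.*

*Proof.* Write $f=f_P$. Let $\mathcal T$ be a compatible set of size $N$ whose lower bound for $Q$ is within $\epsilon$ of the true value. Each $t\in\mathcal T$ with $c_t>0$ has the form $B_t\times U_t$ with $B_t\subseteq[0,1]^n$. Integrating (1) over the auxiliary samples shows that
$$g:=\sum_{t:\,c_t>0}c_t\operatorname{vol}(U_t)\,\mathbf 1_{B_t}\quad\text{satisfies}\quad\|f-g\|_1\le\epsilon.$$

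The boxes $B_t$ may overlap, so we count their corners. For a set $S$ of coordinates and $h>0$, define
$$D_hg(x):=\sum_{\sigma\in\{0,1\}^S}(-1)^{|\sigma|}g(x+h\sigma).$$
For a box $B=\prod_iB_i\subseteq[0,1]^n$,
$$D_h\mathbf 1_B(x)=\prod_{i\in S}\big(\mathbf 1_{B_i}(x_i)-\mathbf 1_{B_i}(x_i+h)\big)\prod_{i\notin S}\mathbf 1_{B_i}(x_i),$$
which vanishes outside a set of volume $(2h)^{|S|}$.

Now suppose that $|D_hf|\ge\gamma$ on a set $E$ whose translates $E+h\sigma$ all lie in the cube. Then
$$2^{|S|}\epsilon\ \ge\int_E|D_h(f-g)|\ \ge\ \gamma\big(\operatorname{vol}E-N(2h)^{|S|}\big).\tag{4}$$

For the first claim, take $S=\{i\}$ and a closed ball $E$ near which $|\partial_if|\ge c>0$. For small $h$ we may take $\gamma=ch$. Let $h$ be a large constant multiple of $\epsilon$. Then (4) gives $2hN\ge\frac12\operatorname{vol}E$, so $N=\Omega(\epsilon^{-1})$.

For the second claim, let $S$ consist of the $k$ distinguished coordinates. Reflections preserve boxes, so we may assume that $\partial_i\varphi\ge c>0$ for $i\in S$ near a small closed ball $V$ centred at $z$. We may also assume that $|f_+-f_-|\ge2\gamma$ on $V$ for a constant $\gamma>0$. Put
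$$E:=\{x\in V:-ch<\varphi(x)<0\}.$$
Since $\varphi$ is $C^1$ with nonzero gradient, $\operatorname{vol}E\ge c'h$ for some $c'>0$ and all small $h$.

For $x\in E$ and $\sigma\ne0$, we have $\varphi(x+h\sigma)>0$. Hence
$$D_hf(x)=f_-(x)-f_+(x)+D_hf_+(x).$$
The last term tends to zero uniformly as $h\to0$, so $|D_hf|\ge\gamma$ on $E$ for small $h$. Again let $h$ be a large constant multiple of $\epsilon$. Then (4) gives $N(2h)^k\ge c'h/2$, so $N=\Omega(\epsilon^{-(k-1)})$. ∎

**Corollary 6.3 (Optimal exponent).** *Let $P$ be as in Theorem 6.1. Suppose that $f_P$ is $C^1$ and non-constant on some open ball and, if $k\ge3$, has a jump of arity $k$. Then the least exponent of an extension of $P$ is exactly $\max(k-1,1)$.*

## 7 Applications and Limitations

### 7.1 The Tournament

In Example 1.1, take $I=[\frac12,1]$. Then $k=1$ and $r=2$.

The function $\log\operatorname{sigm}$ is strictly concave, so $\partial_i\log\mathsf{wt}$ is strictly decreasing in $s_i$ and vanishes only on a null set. Hence all $d$ derivatives are nonzero on some box with $s_1>\frac12$. By Theorems 5.1 and 5.2, the original program has exponent exactly $d$.

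The hardened program is itself flat. It has a jump of arity $3$ where one auxiliary sample crosses $\operatorname{sigm}(s_1-s_2)$ while all other rejection tests pass. By Theorems 5.3 and 6.2, its exponent is exactly $2$.

By Corollary 6.3, the best extension has exponent exactly $1$.

### 7.2 A Recursive Model

The pedestrian of [3, Example 1.1] starts at a uniform position in $[0,3]$ and takes steps of uniform length in $[0,1]$, in random directions, until the position is at most $0$. The total distance $D$ is scored with $A\,\psi(D)$, where
$$\psi(D)=e^{-50(D-1.1)^2},\qquad A=10/\sqrt{2\pi}.$$
The result is the starting position. Let $I$ contain a nontrivial subinterval of $(0,3)$.

For every $n\ge4$, there is a box of runs that start in $I$, take exactly $n$ steps, all towards home, and have $D\ne1.1$. On this box the weight has $n$ nonvanishing partial derivatives. By Theorem 5.1, the cost is $\Omega(\epsilon^{-n})$ for every $n$.

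Hardening alone does not give local tests, because the position is a sum of unboundedly many samples. We therefore also sample the fractional parts of the partial sums directly, a change of variables used by Stanley [16]. Below, $p+y$ and $q+z$ are the distances walked away from and towards home, with $p,q$ integers.

```
let start = 3 × sample in
let u = sample in
letrec walk p y q z =
  if start + (p + y) − (q + z) ≤ 0 then
    (if u ≤ ψ(p + y + q + z) then score(A) else score(0))
  else if p + q ≥ 2 and u > ψ(p + q) then score(0)
  else let s = sample in
    walk (p + [s ≤ y]) s q z  ⊕_0.5  walk p y (q + [s ≤ z]) s
in walk 0 0 0 0; start
```

The brackets abbreviate conditionals, and $\oplus_{0.5}$ is a fair choice.

For every $y\in[0,1]$, the increment $s-y+[s\le y]$ is uniform on $[0,1]$, so the walk has the original law. The early exit affects only runs that would be rejected later, because $\psi$ decreases on $[2,\infty)$. Integrating out $u$ thus gives the original denotation.

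This program is hard, its weights are at most $A$, and its tests are $3$-local. Each step makes boundedly many tests.

It remains to bound the tail. Let $D_n$ be the total length of the first $n$ steps. After these steps, $p+q\ge D_n-2$. For large $n$, a run that continues must therefore have $D_n\le n^{2/3}$ or $u\le\psi(n^{2/3}-2)$. This has probability at most
$$\frac{n^{2n/3}}{n!}+\psi(n^{2/3}-2)=e^{-\omega(n)}.$$
By Theorem 4.2, the cost is at most $\epsilon^{-2-o(1)}$.

### 7.3 Limitations and Future Improvements

The following examples show which features of the arity theorem are necessary. They are proved in Appendix C.

**Proposition 7.1.** *Let $I=\mathbb R$ and $n\ge1$.*

1. ***Single use.*** *A program that tests $z+(x_i-x_i)$ for $i=1,\dots,n$ has cost $\Omega(\epsilon^{-n})$, although each test involves only two samples.*
2. ***Tails.*** *For every $\kappa$, some score-free program with $1$-local tests and $\tau(m)=e^{-\Omega(m)}$ has cost $\Omega(\epsilon^{-\kappa})$.*
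3. ***Logarithms.*** *Conditioning on $n$ independent events $u_i\le x_i$ has cost $\Omega(\epsilon^{-1}\log^{n-1}(1/\epsilon))$.*
4. ***The rule.*** *On the $3$-local tests $z-yx_1,\dots,z-yx_n$, always bisecting a widest variable of the undecided test takes $\Omega(\epsilon^{-n/2})$ interval traces. The nearest-translate rule takes $\tilde O(\epsilon^{-2})$.*

Unlike hardening, the construction of Theorem 6.1 needs derivative bounds, and its constant $2^{\beta n}$ can be very large. We also leave open the optimal exponent for continuous scores with kinks, such as Laplace likelihoods. For these, Theorems 5.3 and 6.2 need not match.

## 8 Related Work

*Guaranteed bounds.* Interval traces were introduced for termination analysis by Beutner and Ong [2] and extended to posteriors by Beutner, Ong and Zaiser [3], whose completeness theorem gives no rate. Sankaranarayanan et al. [13] and Albarghouthi et al. [1] use boxes to bound probabilities in score-free programs. Later methods bound posteriors by polynomial solving [18] or, for discrete loops, by residual mass and geometric bounds [21]. We are not aware of an earlier result that separates soft from hard conditioning by the number of boxes, or that optimises this number over auxiliary samples.

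*Exploiting sparsity.* Tacchi et al. [17] reduce the size of semidefinite relaxations for volume computation when the graph of interacting variables has small treewidth. The arity theorem places no condition on this graph, which is complete on the skills in the tournament. Wu et al. [19] discretise programs exactly when samples are compared only with finitely many constants, a special case of arity one.

*Auxiliary variables.* Using one uniform variable per likelihood factor is a known device in Markov chain Monte Carlo [5, 8]. Our contribution is its effect on deterministic bounds. Devroye and Gravel [6] combine a single rejection variable with a quadtree and a range oracle, and study the expected number of random bits needed for sampling.

*Sparse grids.* Trading the dimension in an exponent for logarithmic factors goes back to Smolyak [14]. The weight in Theorem 6.1 combines his mixed differences with the randomisation of Rhee and Glynn [12], and is close to multi-index Monte Carlo [9]. That construction relies on mixed smoothness. The arity theorem concerns discontinuous functions and produces compatible boxes on which every test is decided.

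*Bisection and coding.* Csendes and Ratz [4] study the choice of bisection direction in interval global optimisation. The saving of $L/k$ bits in Theorem 4.1 is modelled on the encoding of isolated solutions of a $k$-CNF by Paturi, Pudlák and Zane [11]. There a critical clause determines one bit. Here a test determines an entire dyadic interval up to boundedly many choices.

## 9 Conclusion

The cost of interval trace bounds depends strongly on how conditioning is written. With soft scores, the exponent counts every sample that influences the weight. With hard conditioning and a suitable bisection rule, it counts only the samples in a single test. Auxiliary samples convert the first situation into the second, and for smooth positive scores they lower the exponent to the optimal value $\max(k-1,1)$.

## A Supplementary Material for Section 3

We first record a form of the classical exactness of interval arithmetic on single-use expressions [10].

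**Lemma A.1.** *If $G$ contains no variable twice and all its subterms are continuous on a compact box $B$, then $G^{\mathbb I}(B)=G(B)$.*

*Proof.* We use induction on $G$. Variables and constants are immediate. If $G=f(G_1,\dots,G_p)$, the arguments have disjoint sets of variables. Their joint range is therefore $\prod_iG_i(B)$, which equals $\prod_iG_i^{\mathbb I}(B)$ by induction. The image of this product under $f$ is $G(B)$. By continuity it is a compact interval, and so equals its closed convex hull. ∎

*Proof of Lemma 3.1.* It suffices to treat one template $G(y_1,\dots,y_j;\theta)$. We may assume $j\ge1$, because variable-free tests are always decided.

Let $Z_\theta\subseteq\mathbb R^j$ be the union of the boundary of $\{G\le0\}$ and the closures of the discontinuity sets of all subterms. By (O1) and (O3), these sets form a definable family of null sets. By (O2), there is a constant $C_0$ such that every intersection of a $Z_\theta$ with an axis-parallel affine subspace has at most $C_0$ connected components.

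The test is decided on every compact box that avoids $Z_\theta$. Indeed, such a box is connected, so it lies in $\{G\le0\}$ or in $\{G>0\}$, and Lemma A.1 applies. It therefore suffices to find $M$, independent of $B$ and $\theta$, such that some $B^v$ with $v\in\{0,\dots,M-1\}^j$ avoids $Z:=Z_\theta$. We use Vitushkin's method of counting cells (see [20]).

Translate and rescale the coordinates so that these boxes become the unit cells of $[0,M]^j$. Since $Z$ is null, there is an $s\in(0,1)^j$ such that $s+\mathbb Z^j$ avoids $Z$. Cover $[0,M]^j$ by the $(M+1)^j$ cells of this shifted grid.

Suppose a shifted cell meets $Z$. Take a face $F$ of least dimension that meets $Z$, possibly the cell itself. Then $\dim F\ge1$, and $Z$ avoids the relative boundary of $F$. Hence some connected component of $Z\cap\operatorname{aff}F$ lies in the relative interior of $F$, and this component determines $F$.

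The faces of positive dimension span at most $2^j(M+2)^{j-1}$ affine subspaces, and each face belongs to at most $2^j$ cells. So at most $4^jC_0(M+2)^{j-1}$ shifted cells meet $Z$. Each shifted cell meets at most $2^j$ original cells. Thus at most
$$8^jC_0(M+2)^{j-1}$$
of the $M^j$ original cells meet $Z$. For large $M$ some cell avoids $Z$, and we may take $R=jM$. ∎

## B Supplementary Material for Section 5

*Proof of Theorem 5.2.* The weights are bounded, because there are finitely many paths and the scores are continuous. Build the bisection tree of $P$ with each $\mathsf{score}(M)$ replaced by $M$, and take $\mathcal T_{kJ}$. By (3), its open nodes number $\tilde O(2^{(k-1)J})$ and contribute $\tilde O(2^{-J})$ to the gap.

In each closed node of depth $L\le kJ$, cut each of the at most $d$ sides that occur in its scores into $q_L:=\lceil2^{J-L/k}\rceil$ equal parts. On every piece, the scores evaluate to their exact ranges by Lemma A.1. These ranges are nonnegative, by almost sure termination and continuity. They are uniformly bounded and have length $O(1/q_L)$. The weight interval therefore has length $O(1/q_L)$ as well.

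By (3), there are $\tilde O(2^{(k-1)L/k})$ closed nodes of depth $L$, each of volume $2^{-L}$. Together they contribute
$$\tilde O(2^{-L/k}/q_L)=\tilde O(2^{-J})$$
to the gap, and the number of their pieces is
$$\tilde O\big(2^{(k-1)L/k+d(J-L/k)}\big)\le\tilde O\big(2^{\max(k-1,d)J}\big).$$
Sum over $L\le kJ$ and take $J=\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$. ∎

## C Supplementary Material for Section 7

*Proof of Proposition 7.1.*

**1. Single use.** The program draws $z,x_1,\dots,x_n$, performs the tests and returns $0$ with weight $1$. If $z$ has interval $[z_0,z_1]$ and $x_i$ has width $h_i$, the $i$th test evaluates to $[z_0-h_i,z_1+h_i]$. A box of positive volume thus contributes to the lower bound only if $h_i<z_0$ for all $i$.

Such a box covers volume at most $(2\epsilon)^{n+1}$ of the slab $z\le2\epsilon$. At least volume $\epsilon$ of this slab must be covered, which takes $\Omega(\epsilon^{-n})$ boxes.

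**2. Tails.** In each round, the program stops with probability $1-\rho$ and otherwise branches on a fair coin and repeats. There are $2^j$ equally likely paths with exactly $j$ repetitions, of total probability $(1-\rho)\rho^j$.

A contributing interval trace follows a single path. For $\epsilon\le(1-\rho)\rho^j/2$ we therefore need at least $2^{j-1}$ traces. The cost is $\Omega(\epsilon^{-1/\log_2(1/\rho)})$, and we take $\rho$ close to $1$.

**3. Logarithms.** For positive integers $\ell_1,\dots,\ell_n$, let $E_\ell$ be the set on which
$$2^{-\ell_i-1}<x_i-u_i\le2^{-\ell_i}\quad\text{for all }i.$$
These sets are disjoint, and $\operatorname{vol}E_\ell\ge4^{-n}2^{-|\ell|}$.

On a contributing box, $u_i\le c_i\le x_i$ for some constants $c_i$. In its intersection with $E_\ell$, both $u_i$ and $x_i$ are within $2^{-\ell_i}$ of $c_i$. That intersection has volume at most $4^{-|\ell|}$.

Given $N\ge1$ boxes, let $j$ be least with $2^j\ge2\cdot4^nN$. Each of the $\binom{j-1}{n-1}$ sets $E_\ell$ with $|\ell|=j$ is then at least half uncovered. Hence $\epsilon=\Omega(N^{-1}\log^{n-1}N)$, which gives the claim.

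**4. The rule.** The program performs the tests $G_i=z-yx_i$ in order and returns $0$ with weight $1$. The upper bound is Theorem 4.2.

For the lower bound, let $\delta$ be a small power of $\frac12$ and put $\rho=1/100$. Let $E$ be the set on which
$$|z-\delta/3|\le\rho^n\delta,\qquad\delta/2\le y\le\delta,\qquad\rho^i\delta\le yx_i-z\le2\rho^i\delta\quad(1\le i\le n).$$
It has volume $\Theta(\delta^2)$. Follow a point of $E$ with no dyadic coordinate down the tree, and let $\omega$ denote the current width of the interval of $z$.

Whenever $z$ is bisected for $G_i$, it is a widest variable of that test. The range of $G_i$ then has length at most $3\omega$. This range contains both $0$ and a value at most $-\rho^i\delta$, so $\omega\ge\rho^i\delta/3$. Consequently, $\omega\ge\rho^{i-1}\delta/6$ when $G_i$ is first reached, for $i\ge2$.

The test $G_1$ stays undecided while $\omega\ge\delta$, because the interval of $z$ then contains $[0,\delta]$.

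Now let $i\ge2$, and consider the moment when $G_i$ is first reached. The number $\delta/3$ is at distance at least $\omega/3>5\rho^i\delta$ from every multiple of $\omega$. Moving the $z$-coordinate of our point to the right end of its interval therefore changes the sign of $G_i$. So $G_i$ stays undecided until $z$ is bisected again.

For every $i$, then, $z$ is bisected for $G_i$ at a moment when $\omega\le\delta$. At that moment $y$ and $x_i$ have width at most $\delta$. A closed node containing our point thus has volume at most $\delta^{n+2}$.

A gap of at most $\frac12\operatorname{vol}E$ requires closed nodes to cover half of $E$, which takes $\Omega(\delta^{-n})$ of them. Choosing $\delta=\Theta(\sqrt\epsilon)$ completes the proof. ∎
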